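# Optimal Delay for Sequential Nonparametric Detection of an Anomalous Stream under Pairwise and k-wise Independence

Claude

*Autonomous unpublished manuscript*

***Abstract*—One of $S$ real-valued i.i.d. data streams has distribution $q$ and the rest have distribution $p$, where $p\ne q$ are arbitrary and unknown. The guarantees that Sreenivasan and Bhashyam prove for their sequential maximum mean discrepancy (MMD) test need only pairwise independence of the streams. We determine how far such guarantees can be improved. Suppose that any $k$ streams are independent, with $k\ge2$ fixed and $S\ge k+2$, and that the error probability must be at most $\varepsilon$ under every such joint law. As $\varepsilon\to0$ with $\log S/\log(1/\varepsilon)\to\beta<\infty$, we find the optimal expected delay to first order for every $p$ and $q$. There is a phase transition. Ignorance of $p$ costs nothing if $\beta\ge1/\lfloor k/2\rfloor$, and can cost an arbitrarily large factor otherwise. For fixed $S\ge3$ and pairwise independent streams, we also show that the MMD test asymptotically needs at most $\Delta^2\log(1/P_{\max})/\mathrm{MMD}^2(p,q)$ samples on average, where $\Delta$ is the diameter of the kernel's feature map. No test has a smaller constant valid for all such laws.**

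## I. Introduction

Locating one abnormal source among many is a basic task in sensor monitoring and search. We consider $S$ i.i.d. streams, exactly one of which follows $q$ while the others follow $p$. Neither distribution is known, so the typical streams must serve as the reference against which a suspect is judged. The value of this reference depends on how independent the streams are.

For mutually independent streams on a finite alphabet, Li, Nitinawarat and Veeravalli [7] gave a universal sequential test. Its error exponent increases to $D(q\|p)$ as $S$ grows, and Diao and Zhou [4] proved this exponent optimal under a uniform error constraint. Fixed sample size tests with growing $S$ were studied in [5], [15]. For arbitrary distributions, Sreenivasan and Bhashyam [13] built a sequential test from the MMD of [6]. For a kernel with values in $[0,K]$, they bounded its delay by
$$\mathbb E[N]\le \frac{32K^2\log(1/P_{\max})}{\mathrm{MMD}^4(p,q)}(1+o(1)).\tag{1}$$
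Zhu and Zhou [14] pool the reference streams and obtain exponents of order $\mathrm{MMD}^4$ that improve with $S$. Delays of order $\mathrm{MMD}^{-2}$ are known for sequential two-sample testing [12].

The model in [13] is worded in terms of independence of each pair of streams. This may be shorthand for mutual independence, but the proofs there use only pairs. Their guarantees therefore hold for a much larger class of joint laws than the one treated in [4], [7]. We ask what the best test can do on this class, and on the class in which any $k$ streams are independent. We obtain three results.

1. Under a uniform error constraint, we prove a lower bound on the delay and construct a test that attains it to first order for all $p\ne q$. The number of streams may be fixed or may grow polynomially in $1/\varepsilon$.
2. For fixed $S\ge k+2$, the optimal exponent does not depend on $S$. It is strictly smaller than the exponent of [4], [7], and never exceeds $1+\log k$. To perform as if $p$ were known, for all $p$ and $q$, it is necessary and sufficient to have $S\ge\varepsilon^{-1/\lfloor k/2\rfloor+o(1)}$ streams.
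3. For fixed $S$, and under the pointwise error criterion of [13], the factor $32K^2/\mathrm{MMD}^4$ in (1) can be replaced by $\Delta^2/\mathrm{MMD}^2$ without changing the test. Under pairwise independence, no test improves the constant $\Delta^2$.

The lower bounds hide a product law inside a $k$-wise independent law with different marginals. The closest earlier work concerns the largest probability that $k$-wise independent bits all equal 1 [1], [2], [10]. For $S$ bits of fixed bias this probability has order $S^{-\lfloor k/2\rfloor}$ [10], the same power that appears in our threshold. We need a version for general product laws with one exceptional coordinate, and give an explicit construction in Lemma 1.

## II. Problem Statement

Stream $j$ is the real sequence $X_j=(x_{j1},x_{j2},\dots)$. Fix $k\ge2$. For $p\ne q$, let $\mathscr P_i(p,q)$ be the set of joint laws under which $X_i$ is i.i.d. $q$, every other stream is i.i.d. $p$, and any $k$ of the sequences $X_1,\dots,X_S$ are independent. The vectors $(x_{1n},\dots,x_{Sn})$ are not assumed to be independent over time. We write $\mathbb P_i$ and $\mathbb E_i$ for the member of $\mathscr P_i(p,q)$ with mutually independent streams.

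A test, possibly randomized, receives one sample per stream at each time. It stops at a time $N$ and names a stream $\delta$. It is *$\varepsilon$-correct* if $P[N<\infty]=1$ and $P[\delta\ne i]\le\varepsilon$ for all $i$, all $p\ne q$ and all $P\in\mathscr P_i(p,q)$. Logarithms are natural, and $D$ is relative entropy. In Section III-A we let $\varepsilon\to0$ with
$$t=\log(1/\varepsilon),\qquad S=S(\varepsilon)\ge k+2,\qquad \frac{\log S}{t}\to\beta\in[0,\infty).\tag{2}$$

Section III-B uses a continuous characteristic kernel $\langle\phi(x),\phi(y)\rangle$ with values in $[0,K]$. Then $\mathrm{MMD}(p,q)=\|\int\phi\,dp-\int\phi\,dq\|$ is positive for $p\ne q$. Put $\Delta=\sup_{x,y}\|\phi(x)-\phi(y)\|$, so that $\Delta^2\le2K$. The unbiased estimate of $\mathrm{MMD}^2$ from [6] is
$$M_u^2(i,j,n)=\frac1{n(n-1)}\sum_{l\ne m}\langle\xi_l,\xi_m\rangle,\qquad \xi_l=\phi(x_{il})-\phi(x_{jl}).$$

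## III. Lower Bounds and Matching Sequential Tests

### A. Optimal delay under k-wise independence

For $x>0$ and a distribution $r$, define
$$U(x,r)=\sup_\tau\,x\,[D(\tau\|r)-D(\tau\|p)],\qquad V(x,r)=\beta+\sup_\tau\,x\,[D(\tau\|r)-2D(\tau\|p)].$$
Both suprema are over distributions $\tau$ with $xD(\tau\|p)\le\beta$. Directly from the definitions,
$$xD(p\|r)\le U\le V,\qquad \beta+xD(p\|r)\le V\le\beta+U.\tag{3}$$
With the convention $0\cdot\infty=0$, let
$$\Phi_j=\lfloor j/2\rfloor\max\{2U,V\}+(j\bmod 2)\,U.$$
Call $(x,r)$ *confusable* if
$$\Phi_k\le1\quad\text{and}\quad\Phi_{k-1}+xD(q\|r)\le1+\beta.\tag{4}$$
Finally, with $\sup\varnothing=0$, set
$$T(p,q)=\max\left\{\frac{1+\beta}{D(q\|p)},\ \sup\{x:(x,r)\text{ is confusable for some }r\}\right\}.\tag{5}$$
This is finite, because (4) implies $x[D(p\|r)+D(q\|r)]\le1+\beta$.

The formula has the following interpretation. At time $xt$, the test must exclude every explanation in which the suspect is typical and the typical law is $r$. Among the other streams, the largest likelihood ratio of $p$ against $r$ is about $e^{tU}$, and the sum of these ratios is about $e^{tV}$. Limited independence allows a budget of $k$ for multiplying such evidence. The maximum costs one unit, the sum costs two, and the suspect stream costs one. Condition (4) says that no affordable product exceeds $1/\varepsilon$, after a factor $S$ is paid for selecting the suspect.

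*Theorem 1:* Under (2), every family of $\varepsilon$-correct tests satisfies, for all $p\ne q$ and $0<x<T(p,q)$,
$$\frac1S\sum_{i=1}^S\mathbb P_i[N\le xt]\to0.$$
In particular, $\max_i\mathbb E_i[N]\ge(T(p,q)-o(1))\,t$.

*Proof:* Given in Section VI-B. ∎

A test that is valid under $k$-wise independence thus incurs this delay even when the streams happen to be mutually independent.

To match the bound, fix a sequence $h_1,h_2,\dots$ that is uniformly dense in the continuous functions on $[-\infty,\infty]$. Let $\mathscr R$ be the weakly compact set of distributions on that interval. At time $n$, put
$$B_{ja}=\mathbf 1\Big\{\sum_{l\le n}h_a(x_{jl})\ge0\Big\},\qquad Z_a=\sum_{j=1}^SB_{ja},\qquad m_a(r)=S\Big(\int e^{h_a}dr\Big)^n,$$
$$F_a=\frac{(Z_a-k)_+}{m_a(r)},\qquad G_b=\frac{(Z_b-k-m_b(r))_+^2}{1+m_b(r)},\qquad H_{id}=\frac{B_{id}}{m_d(r)}.$$
The test stops as soon as some stream $i$ has the following property, and names the first such stream. For every $r\in\mathscr R$ there are indices $a,b,d$ and integers $u,v\ge0$, $w\in\{0,1\}$ with
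$$u+2v+w\le k,\qquad F_a^uG_b^vH_{id}^w>\gamma_k(abdn)^2/\varepsilon.\tag{6}$$
Here $0^0=1$, and $\gamma_k$ is a sufficiently large constant depending only on $k$. The test does not use $p$, $q$ or $\beta$.

*Theorem 2:* This test is $\varepsilon$-correct. Under (2), for all $p\ne q$,
$$\max_i\sup_{P\in\mathscr P_i(p,q)}\mathbb E_P[N]\le(T(p,q)+o(1))\,t.$$

*Proof:* Given in Section VI-C. ∎

For fixed $S$, formula (5) simplifies. Let $r_s=sq+(1-s)p$ and
$$I_s=sD(q\|r_s)+(1-s)D(p\|r_s).$$
This is the mutual information of the binary-input channel with output laws $p$ and $q$.

*Corollary 1:* If $\beta=0$, then
$$\frac1{T(p,q)}=k\max_{0\le s\le1/k}I_s\le1+\log k.$$
For every $S\ge k+2$, this exponent is strictly less than $(S-1)I_{1/(S-1)}$.

*Corollary 2:* If $\beta\ge1/\lfloor k/2\rfloor$, then $T(p,q)=(1+\beta)/D(q\|p)$ for all $p\ne q$. If $\beta<1/\lfloor k/2\rfloor$, then
$$T(p,q)\ge\frac{1-\lfloor k/2\rfloor\beta}{k\log2}$$
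for all $p\ne q$, however large $D(q\|p)$ is.

*Proof:* Both corollaries are derived in Section VI-D. ∎

*Remark 1:* On finite alphabets, $(S-1)I_{1/(S-1)}$ is the optimal exponent under mutual independence [4]. For $k=2$, our exponent is twice the channel capacity. On finite alphabets, the concave function $I_s$ peaks at some $s\ge1/e$ [8], so for $k\ge3$ our exponent is $kI_{1/k}$. Any fixed number $S\ge k+2$ of $k$-wise independent streams is then worth exactly $k+1$ mutually independent ones.

*Remark 2:* The value $(1+\beta)/D(q\|p)$ is the optimal constant when $p$ is known and $q$ is not. Case 1 in Section VI-B gives the lower bound, and our test with $\mathscr R=\{p\}$ attains it. Corollary 2 therefore says exactly when ignorance of $p$ is free for all pairs.

### B. The MMD test under pairwise independence

Let $k=2$ and fix $S\ge3$. The test NP-SEQ-1 of [13] stops at the first $n\ge2$ with $\max_i\min_{j\ne i}M_u^2(i,j,n)>C/n$, and names a maximizer. Let $P_{\max}$ be the supremum of $P[\delta\ne i]$ over $i$ and $P\in\mathscr P_i(p,q)$. As in [13], it may depend on $p$ and $q$.

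*Theorem 3:* (a) As $C\to\infty$, NP-SEQ-1 satisfies, uniformly over $i$ and $P\in\mathscr P_i(p,q)$,
$$\mathbb E_P[N]\le\frac{\Delta^2\log(1/P_{\max})}{\mathrm{MMD}^2(p,q)}(1+o(1)).\tag{7}$$

(b) For each $0<\kappa<\Delta^2$ there are laws $P^j\in\mathscr P_j(p_j,q_j)$, $j=1,2$, with the following property. No sequence of almost surely stopping tests with $e_j=P^j[\delta\ne j]\to0$ satisfies
$$\mathbb E_{P^j}[N]\le\frac{\kappa\log(1/e_j)}{\mathrm{MMD}^2(p_j,q_j)}(1+o(1))\quad\text{for both }j.\tag{8}$$

*Proof:* Given in Section VI-E. ∎

Part (b) imposes no uniform error constraint, and it applies even to tests that know the two laws.

## IV. Numerical Examples

The experiments in [13] use a Gaussian kernel, for which $K=1$ and $\Delta^2=2$. For the two values of $\mathrm{MMD}^2$ reported there, the coefficients of $\log(1/P_{\max})$ are as follows.

| $\mathrm{MMD}^2(p,q)$ | Bound (1) | Bound (7) |
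|---|---|---|
| 0.2288 | 611 | 8.74 |
| 0.01357 | $1.74\times10^5$ | 147 |

To illustrate (5), take $k=2$, $\beta<1$ and mutually singular $p,q$. By (3) and data processing, it suffices to consider $r=r_s$. Then $U=-x\log(1-s)$, $V=\beta+U$ and $D(q\|r)=-\log s$. With $z=\min\{1/2,1-\beta\}$, condition (4) shows that $T$ solves
$$e^{-z/T}+e^{-(1+\beta-z)/T}=1.$$
This gives $T\approx0.721$, $1.039$ and $0.996$ at $\beta=0$, $1/2$ and $3/4$. In contrast, $T=0$ for $\beta\ge1$.

## V. Summary and Future Work

For one anomalous stream and a uniform error constraint, we found the first-order optimal delay under $k$-wise independence. We also showed that the test of [13] has the best possible MMD constant under pairwise independence.

Our hard laws consist of long i.i.d. blocks. The lower bounds therefore do not cover the smaller model in which the sample vectors are i.i.d. in time. That model, and the case of several anomalous streams, are not settled here. The test (6) is designed to prove achievability, and an efficient version would be useful.

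## VI. Appendix

### A. Two lemmas

*Lemma 1:* Let $2\le k\le M$. Let $\mu,\nu,\omega$ be probability measures on a space $\Omega$ with $\nu\le\rho\mu$ and $\omega\le\sigma\mu$. Put
$$\chi=\int\frac{d\nu}{d\mu}\,d\nu,\qquad R^2=\rho^2+2M\chi,\qquad W_j=\begin{cases}R^j,&j\text{ even},\\ \rho R^{j-1},&j\text{ odd}.\end{cases}$$
Let $\Pi$ be the average, over $i\le M$, of the product law with $\omega$ in coordinate $i$ and $\nu$ elsewhere. There is a law $Q$ on $\Omega^M$, all of whose $k$-coordinate marginals equal $\mu^k$, such that
$$\Pi\le c_k\,(W_k+W_{k-1}\sigma/M)\,Q.$$
The constant $c_k$ depends only on $k$.

*Proof:* Since $W_{k-1}\le W_k$, we may increase $\sigma$ and assume $\sigma\ge M$. We identify measures with their densities relative to $\mu^M$, and write $c$ for constants depending only on $k$.

A bounded function $\Theta$ has a Hoeffding decomposition $\sum_J\Theta_J$ [9, Ch. 8]. The component $\Theta_J$, of *order* $|J|$, depends only on the coordinates in $J$ and has mean zero in each of them. A probability density with no components of orders $1,\dots,k$ has the required marginals. We will cancel these components by adding a nonnegative function to $\Pi$.

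Let $g=d\nu/d\mu-1$ and $g'=d\omega/d\mu-1$, and put
$$g_J=\prod_{i\in J}g(x_i),\qquad g'_J=\frac1{|J|}\sum_{i\in J}g'(x_i)\,g_{J\setminus\{i\}}.$$

*Step 1: bounded correctors.* For $1\le j\le k$ we construct functions with
$$|\Psi_j|\le cR^j,\qquad|\Psi'_j|\le cR^{j-1}\sigma.\tag{9}$$
Their components at every $J$ of size $j$ will be $g_J$ and $g'_J$, respectively. All their other components of orders $0,\dots,k$ will vanish.

Take $k$ disjoint groups of $\lfloor M/k\rfloor$ coordinates. Within a group, add the terms $g(x_i)$ in order, and stop once the sum exceeds $R$ in absolute value. The result is $\psi=\sum_iA_ig(x_i)$, where $A_i$ indicates that the sum has not stopped before term $i$. Since $|g|\le\rho$, we have $|\psi|\le2R$. Each $A_i$ depends only on earlier coordinates, so
$$\mathbb E\psi=0,\qquad\mathbb E[\psi\mid x_i]=\pi_i\,g(x_i),\qquad\pi_i=\mathbb EA_i.$$
Kolmogorov's inequality gives $\pi_i\ge1-M\chi/R^2\ge1/2$. The same construction with $g'$ and threshold $2\sigma$ gives $|\psi'|\le3\sigma$ and $\pi'_i\ge1-M\sigma/(4\sigma^2)\ge1/2$.

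We remove orders $2,\dots,k$ by the standard interpolation of the noise operator. Let $\mathsf N_s$ average over resampling each coordinate independently with probability $1-s$. It contracts the supremum norm and multiplies components of order $j$ by $s^j$. Solve the Vandermonde system
$$\sum_{l=0}^k\alpha_l(l/k)^j=\mathbf 1\{j=1\},\qquad0\le j\le k,$$
and apply $\sum_l\alpha_l\mathsf N_{l/k}$ to $\psi$ and $\psi'$. This preserves order 1, removes orders $2,\dots,k$, and increases the bounds by at most a factor $c$.

Multiply the modified copies of $\psi$ on the first $j$ groups. A component of order at most $k$ survives only if $J$ consists of one coordinate from each of these groups. It then equals $g_J\prod_{i\in J}\pi_i$. Now average over all permutations of the coordinates. Every $J$ of size $j$ receives $g_J$ with a common coefficient of at least
$$2^{-j}\lfloor M/k\rfloor^j\Big/\binom Mj\ge(4k)^{-k}.$$
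Dividing by this coefficient gives $\Psi_j$. Using $\psi'$ on the first group gives $\Psi'_j$.

*Step 2: cancellation.* Since $1-g/\rho\ge0$, the functions
$$\Pi^-=\frac1M\sum_i(1+g'(x_i))\prod_{l\ne i}\Big(1-\frac{g(x_l)}\rho\Big),\qquad\Pi^0=\prod_l\Big(1-\frac{g(x_l)}\rho\Big)$$
are probability densities. Let $\Theta=\Pi+\rho^{k-1}\Pi^-$ for even $k$, and $\Theta=\Pi+(1-k/M)\rho^k\Pi^0$ for odd $k$. Expanding the products gives $\Theta_J=a_jg_J+b_jg'_J$ for $|J|=j$, where
$$\begin{aligned}
k\text{ even:}\quad&a_j=(1-\tfrac jM)\big(1+(-1)^j\rho^{k-1-j}\big),&&b_j=\tfrac jM\big(1-(-1)^j\rho^{k-j}\big),\\
k\text{ odd:}\quad&a_j=1-\tfrac jM+(1-\tfrac kM)(-1)^j\rho^{k-j},&&b_j=\tfrac jM.
\end{aligned}$$
Thus $b_k=0$ for even $k$, and $a_k=0$ for odd $k$. Together with $1\le\rho\le R$, this gives, for $1\le j\le k$,
$$|a_j|R^j\le2W_k,\qquad|b_j|R^{j-1}\le2kW_{k-1}/M.$$
By (9), the function $\Psi=\sum_{j=1}^k(a_j\Psi_j+b_j\Psi'_j)$ satisfies $|\Psi|\le W:=c(W_k+W_{k-1}\sigma/M)$. Hence $\Theta+W-\Psi\ge\Pi$. This function has no components of orders $1,\dots,k$, and its integral is at most $1+\rho^k+W\le2W_k+W$. Normalizing it gives $Q$. ∎

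*Lemma 2:* Suppose that $dp/dr$ exists and is bounded, and let $\Lambda(\lambda)=\log\int(dp/dr)^\lambda dp$. For $x,\eta>0$ there are $\lambda>0$ and $\lambda'\in(0,1]$ with
$$\beta+x\Lambda(\lambda)\le\lambda(U(x,r)+\eta),\qquad\beta+x\Lambda(\lambda')\le\lambda'(V(x,r)+\eta).$$

*Proof:* The function $\Lambda$ is finite on $[-1,\infty)$, hence smooth on its interior, and $\Lambda'(0)=D(p\|r)$. If $\beta=0$, then $U=V=x\Lambda'(0)$, and small $\lambda=\lambda'$ suffice.

Let $\beta>0$. The tilted law $\tau_\lambda\propto(dp/dr)^\lambda p$ satisfies
$$D(\tau_\lambda\|p)=\lambda\Lambda'(\lambda)-\Lambda(\lambda),\qquad D(\tau_\lambda\|r)-D(\tau_\lambda\|p)=\Lambda'(\lambda).$$
Put $s(\lambda)=\beta-xD(\tau_\lambda\|p)$. This is continuous and at most $\beta$, with $s(0)=\beta$. Whenever $s(\lambda)\ge0$, the law $\tau_\lambda$ is allowed in the suprema defining $U$ and $V$, so
$$\frac{\beta+x\Lambda(\lambda)}\lambda=x\Lambda'(\lambda)+\frac{s(\lambda)}\lambda\le\min\Big\{U+\frac{s(\lambda)}\lambda,\ V+s(\lambda)\Big(\frac1\lambda-1\Big)\Big\}.$$
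If $s$ has a first zero $\lambda_0$, take $\lambda=\lambda_0$ and $\lambda'=\min\{\lambda_0,1\}$. Otherwise take $\lambda$ large and $\lambda'=1$. ∎

### B. Proof of Theorem 1

Let $n=\lfloor xt\rfloor$ and $M=S-1$. It suffices to prove
$$\frac1M\sum_{i<S}\mathbb P_i[N\le n]\to0,\tag{10}$$
because exchanging the roles of streams $1$ and $S$ covers the remaining term.

*Case 1: $xD(q\|p)<1+\beta$.* Let $\mathbb P_0$ make all streams mutually independent with law $p$. Changing the law of stream $S$ to $(1-1/n)p+q/n$ makes that stream anomalous. On the first $n\ge2$ samples, the resulting measure dominates $(1-1/n)^n\mathbb P_0\ge\mathbb P_0/4$. Therefore
$$\sum_{i<S}\mathbb P_0[N\le n,\delta=i]\le4\varepsilon.$$
Choose $z$ strictly between $xD(q\|p)$ and $1+\beta$. The law of large numbers for the log-likelihood ratio of stream $i$ gives, uniformly in $i$,
$$\mathbb P_i[N\le n]\le\varepsilon+e^{tz}\,\mathbb P_0[N\le n,\delta=i]+o(1).$$
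Averaging proves (10), since $e^{tz}\varepsilon/M\to0$.

*Case 2: $xD(q\|p)\ge1+\beta$.* Since $x<T$, some $(y,r)$ with $y>x$ is confusable. The second inequality in (4) forces $r\ne p$. Below, $U,V,\Phi_j$ denote the values at $(y,r)$. These values and $D(q\|r)$ are finite.

By Pinsker's inequality, $d_0=\inf_{0\le s\le1/2}D(p\|(1-s)r+sp)$ is positive. Put $\eta=(y-x)d_0/7$. Choose $s\in(0,1/2]$ with $-y\log(1-s)\le\eta$, and let $\tilde r=(1-s)r+sp\ne p$. Replacing $r$ by $\tilde r$ increases each of $U$, $V$ and $yD(q\|r)$ by at most $\eta$.

Apply Lemma 2 to $(y,\tilde r)$. Jensen's inequality gives $\Lambda(\lambda)\ge\lambda d_0$, so lowering $y$ to $x$ yields
$$\beta+x\Lambda(\lambda)\le\lambda(U-5\eta),\qquad\beta+x\Lambda(\lambda')\le\lambda'(V-5\eta).$$
Let $\mu=\tilde r^{\,n}$, $f=dp^n/d\mu$ and $\rho_0=e^{t(U-4\eta)}$. Using $U\le V$ in the second line, we obtain
$$p^n[f>\rho_0]\le\rho_0^{-\lambda}e^{n\Lambda(\lambda)}\le e^{-t(\beta+\lambda\eta)}=o(1/S),\tag{11}$$
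$$\int_{f\le\rho_0}f\,dp^n\le\rho_0^{1-\lambda'}e^{n\Lambda(\lambda')}\le e^{t(V-4\eta-\beta)}.\tag{12}$$

Let $\nu$ be $p^n$ conditioned on $f\le\rho_0$. Let $\omega$ be $q^n$ conditioned on $dq^n/d\mu\le e^{t(yD(q\|r)+2\eta)}$, an event whose probability tends to one. For small $\varepsilon$, Lemma 1 applies with $\rho=2\rho_0$ and $\sigma=2e^{t(yD(q\|r)+2\eta)}$.

Eventually $\rho\le e^{t(U-3\eta)}$, and (12) gives $M\chi\le e^{t(V-3\eta)}$. Hence $W_j=O(e^{t(\Phi_j-3\eta)})$ for $1\le j\le k$. By (4), the law $Q$ of Lemma 1 satisfies
$$\Pi\le e^{t(1-\eta+o(1))}Q.$$

Generate the first $M$ streams from independent length-$n$ blocks with law $Q$. Let stream $S$ be i.i.d. $p$, independently of them. This joint law belongs to $\mathscr P_S(\tilde r,p)$, so it gives the event $\{N\le n,\delta\ne S\}$ probability at most $\varepsilon$. The probability of this event under $\Pi\otimes p^n$ therefore tends to zero.

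By (11), $\Pi\otimes p^n$ is within $o(1)$ in total variation of the law of the first $n$ samples under $M^{-1}\sum_{i<S}\mathbb P_i$. Since $\mathbb P_i[\delta=S]\le\varepsilon$ for $i<S$, (10) follows. ∎

### C. Proof of Theorem 2

The statistics in (6) are continuous in $r$. By compactness, the event that $i$ qualifies at time $n$ is a countable union of events involving finitely many indicators. The test is therefore measurable.

*Error probability.* We use the moment method for limited independence [1], [11]. Take $r=p$, the true typical law, and fix $n,a,b,d,u,v,w$. Chernoff's bound gives $\mathbb EB_{ja}\le m_a/S$ for each typical stream $j$, and likewise for $b$ and $d$.

Let $\mathbf j$ range over ordered tuples of $u+w$ distinct typical streams. Let $A_{\mathbf j}$ be the product of $B_{ja}$ over its first $u$ entries and $B_{jd}$ over its last $w$ entries. Let $Y_{\mathbf j}$ be the sum of $B_{jb}$ over typical streams outside the tuple. For every typical $i$,
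$$F_a^uG_b^vH_{id}^w\le\frac{\sum_{\mathbf j}A_{\mathbf j}(Y_{\mathbf j}-\mathbb EY_{\mathbf j})^{2v}}{m_a^u\,m_d^w\,(1+m_b)^v}.\tag{13}$$
Indeed, when the left side is positive, at least $(Z_a-k)_+^u$ tuples have $A_{\mathbf j}=1$. If $v\ge1$, every tuple also satisfies $Y_{\mathbf j}-\mathbb EY_{\mathbf j}\ge Z_b-k-m_b$.

Each monomial on the right of (13) involves at most $k$ streams, so its mean can be computed under mutual independence. A binomial variable with mean at most $m_b$ has central moment of order $2v$ at most $c_v(1+m_b)^v$. The right side thus has mean bounded by a constant depending only on $k$, and it does not depend on $i$. Apply Markov's inequality and sum over $n,a,b,d,u,v,w$. The error probability is at most $\varepsilon$ once $\gamma_k$ is large enough.

*Tail of the stopping time.* From now on, $i$ is the anomalous stream. Choose a continuous $g$ on $[-\infty,\infty]$ with $|g|\le1$ and $\int g\,dp-\int g\,dq=4\eta>0$. Put
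$$h=\eta\Big(g-\int g\,dp+\eta\Big),\qquad h'=-\eta\Big(g-\int g\,dq-\eta\Big).$$
Then $\int h\,dp$ and $\int h'dq$ are positive. Hoeffding's lemma gives $\int e^hdr\int e^{h'}dr\le e^{-\eta^2}$ for every $r$. Choose approximations $h_a,h_d$ that keep both means positive and this product at most $e^{-\eta^2/2}$.

Except with probability $(k+2)e^{-cn}$, we have $B_{id}=1$, and $B_{ja}=1$ for $k+1$ specified typical streams. In that case $F_aH_{id}\ge S^{-2}e^{n\eta^2/2}$ for all $r$. This proves almost sure stopping. Since $\log S=O(t)$, it also gives a constant $x_0$ such that, for small $\varepsilon$,
$$P[N>n]\le(k+2)e^{-cn}\qquad(n\ge x_0t).\tag{14}$$

*Typical stopping time.* Fix $x>T$ and let $n=\lceil xt\rceil$. Below, "with high probability" means with probability tending to one, uniformly over $i$ and $P\in\mathscr P_i(p,q)$.

Call $\tau$ *interior* if $xD(\tau\|p)<\beta$ or $\tau=p$. The suprema defining $U$ and $V$ may be restricted to interior laws. To see this, mix $\tau$ with a small amount of $p$, and use convexity of $D(\cdot\|p)$ and lower semicontinuity of $D(\cdot\|r)$.

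If $\tau$ is interior and $\int h_a\,d\tau>0$, then with high probability
$$Z_a-k\ge e^{t(\beta-xD(\tau\|p)-o(1))}.\tag{15}$$
For $\beta=0$, this holds because $k+1$ specified typical streams have $B_{ja}=1$ with high probability. For $\beta>0$, Sanov's lower bound [3] gives $\mathbb EB_{ja}\ge e^{-n(D(\tau\|p)+o(1))}$ for typical $j$. The count over typical streams then has exponentially large mean. By pairwise independence its variance is at most its mean, and Chebyshev's inequality gives (15).

We also use the Donsker–Varadhan formula [3], which states that $D(\tau\|r)=\sup_h\{\int h\,d\tau-\log\int e^hdr\}$ over continuous $h$. Given $\tau$, $r\in\mathscr R$ and a real $y<xD(\tau\|r)$, it provides an index $a$ with $\int h_a\,d\tau>0$ and $x\log\int e^{h_a}dr<-y$. Consequently, throughout a weak neighborhood of $r$,
$$m_a\le e^{t(\beta-y+o(1))}.\tag{16}$$

Fix $r\in\mathscr R$. For a suitable index, each bound below holds with high probability throughout a neighborhood of $r$.

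1. $F_a\ge e^{tz}$, for any given $z<U$. This follows from (15) and (16).
2. $H_{id}\ge e^{tz}$, for any given $z<xD(q\|r)-\beta$. Apply (16) with $\tau=q$ and the law of large numbers.
3. $G_b\ge e^{tz}$, for any given $z<V$, provided that $r\ne p$ and $V>2U$.

To prove the third bound, we may assume $z>\max\{2U,\beta\}$, by (3). Choose an interior $\tau$ and $y<xD(\tau\|r)$ with $\beta+y-2\theta>z$, where $\theta=xD(\tau\|p)$. Then $y>\theta$, so $m_b=o(Z_b-k)$. Also $\beta+y-2\theta>2U\ge2(y-\theta)$, so $y<\beta$. Hence (15) and (16) give $G_b\ge e^{t(\beta+y-2\theta-o(1))}$, as required.

Let $r\ne p$, $j\ge1$ and $z<\Phi_j$. These bounds produce a product $F_a^uG_b^v\ge e^{tz}$ with $u+2v=j$. Take $v=0$ if $V\le2U$, and $v=\lfloor j/2\rfloor$ otherwise.

Since $x>T$, one inequality in (4) fails. This remains true when $r$ has mass at $\pm\infty$, because moving that mass to $0$ increases none of the divergences involved. Thus a product allowed in (6) exceeds $e^{tz}$ near $r$, for some $z>1$. For $r=p$, the second bound alone gives this conclusion, because $xD(q\|p)>1+\beta$.

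Finitely many of these neighborhoods cover $\mathscr R$. For the finitely many indices involved, the threshold in (6) is $e^{t(1+o(1))}$. Hence $N\le n$ with high probability. By (14), $\mathbb E_P[N]\le xt+o(t)$ uniformly. Let $x\downarrow T$. ∎

### D. Proofs of Corollaries 1 and 2

If $\beta=0$, then $\Phi_j=jxD(p\|r)$. Condition (4) becomes
$$xk\max_{0\le s\le1/k}\,[sD(q\|r)+(1-s)D(p\|r)]\le1.$$
For each $s$, the bracket is minimized by $r=r_s$, with value $I_s$. Let $s^*>0$ maximize $I_s$ on $[0,1/k]$. The derivative $I'_s=D(q\|r_s)-D(p\|r_s)$ vanishes at $s^*$ if $s^*<1/k$, and is nonnegative there otherwise. So for $r=r_{s^*}$ the maximum over $s$ equals $I_{s^*}$. The largest confusable $x$ is therefore $1/(kI_{s^*})$. Taking $r=p$ shows that it is at least $1/D(q\|p)$, so it equals $T$.

Since $I_s$ is at most the binary entropy of $s$, we have $kI_{s^*}\le1+\log k$. For $r=r_{1/(S-1)}$,
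$$kI_{s^*}\le ks^*D(q\|r)+k(1-s^*)D(p\|r)<D(q\|r)+(S-2)D(p\|r)=(S-1)I_{1/(S-1)}.$$
This proves Corollary 1.

By (3), $\Phi_k\ge\lfloor k/2\rfloor(\beta+xD(p\|r))$. If $\lfloor k/2\rfloor\beta\ge1$, confusability forces $r=p$, and hence $xD(q\|p)\le1+\beta$.

If $\lfloor k/2\rfloor\beta<1$, take $r=(p+q)/2$. Then $U\le x\log2$, $V\le\beta+x\log2$ and $D(q\|r)\le\log2$. Both left sides in (4) are at most $\lfloor k/2\rfloor\beta+kx\log2$. This proves Corollary 2. ∎

### E. Proof of Theorem 3

*(a)* Fix $\eta>0$. As in [13], apply Hoeffding's inequality for $M_u^2$ [6, Thm. 10] to each pair containing the anomalous stream. It gives $P[N>n]\le Se^{-cn}$ for $n\ge(1+\eta)C/\mathrm{MMD}^2$, where $c>0$ depends only on $\eta$, $K$ and the MMD. Hence
$$\mathbb E_P[N]\le(1+\eta)C/\mathrm{MMD}^2+O(1).$$

Since $S\ge3$, an error at time $n$ requires $M_u^2(j,j',n)>C/n$ for two typical streams. As $M_u^2\le\Delta^2$, this forces $C/n<\Delta^2$, and so
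$$\Big\|\sum_{l\le n}\xi_l\Big\|^2\ge n(n-1)M_u^2>(n-1)C\ge n(C-\Delta^2).$$
For two typical streams, the norm has mean at most $\Delta\sqrt n$. It is a function of $2n$ independent samples, each of which changes it by at most $\Delta$. By McDiarmid's inequality, it exceeds its mean by $z$ with probability at most $e^{-z^2/(n\Delta^2)}$. Summing over pairs and over $n\le C^2$ gives, for large $C$,
$$P_{\max}\le S^2C^2\exp\Big\{-\Big(\sqrt{C/\Delta^2-1}-1\Big)^2\Big\}+Se^{-c\lfloor C^2\rfloor}.$$
Thus $\log(1/P_{\max})\ge(1-o(1))C/\Delta^2$. Letting $\eta\downarrow0$ proves (7).

*(b)* Choose two points whose feature distance $\Delta_0$ satisfies $\Delta_0^2>\kappa$. Describe a law on them by the probability of the second point. For $0<\zeta\le1/12$, let
$$p_1=\tfrac12-\zeta,\quad q_1=\tfrac12+3\zeta,\qquad p_2=\tfrac12+\zeta,\quad q_2=\tfrac12-3\zeta.$$
Both pairs have $\mathrm{MMD}^2=16\zeta^2\Delta_0^2$. Under hypothesis $j$, stream $j$ has law $q_j$ and the others have law $p_j$. The parameter of every stream differs by $2\zeta$ between the hypotheses. Its relative entropy in either direction is therefore $8\zeta^2(1+o(1))$ as $\zeta\to0$. Fix a small $\zeta$ and a number $d_1$, larger than all these relative entropies, with $2d_1<\mathrm{MMD}^2/\kappa$.

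Let $\mu_i^j$ be the law of $m$ samples of stream $i$ under hypothesis $j$. Let $\nu_i^j$ be $\mu_i^j$ conditioned on the set $\{\mu_i^j\le e^{md_1}\mu_i^{3-j}\}$, whose probability tends to one as $m\to\infty$. With $a=e^{-md_1}/2$, we have $a\nu_i^j\le\mu_i^{3-j}$ for large $m$.

Apply Lemma 1 with $M=S$, $\mu=\mathrm{Bernoulli}(a)$, and both $\nu$ and $\omega$ equal to the point mass at 1. It provides pairwise independent bits of mean $a$ that all equal 1 with probability at least $ca^2$, where $c>0$ depends only on $S$. Given these bits, draw $S$ blocks independently. Block $i$ has law $\nu_i^j$ if its bit is 1, and law $(\mu_i^{3-j}-a\nu_i^j)/(1-a)$ otherwise. The resulting law $Q^{3-j}$ is pairwise independent, has marginals $\mu_i^{3-j}$, and dominates $ca^2\bigotimes_i\nu_i^j$.

Put $\mu^j=\bigotimes_i\mu_i^j$ and
$$\bar Q^j=(1-1/m)\mu^j+Q^j/m.$$
This law is pairwise independent with marginals $\mu_i^j$. It gives each outcome mass at least $4^{-mS}/2$, so any log-likelihood ratio against it is at most $O(m)$. On the product of the conditioning sets, which has $\mu^j$-probability $1-o(1)$, we also have $\mu^j\le m\bar Q^{3-j}/(ca^2)$. By convexity,
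$$D(\bar Q^j\|\bar Q^{3-j})\le D(\mu^j\|\bar Q^{3-j})+\tfrac1mD(Q^j\|\bar Q^{3-j})\le2md_1+o(m).$$
Fix $m$ so that both divergences are at most $m\theta$, for some $\theta<\mathrm{MMD}^2/\kappa$. Let $P^j\in\mathscr P_j(p_j,q_j)$ consist of independent blocks with law $\bar Q^j$.

The two laws are equivalent on finite horizons, so $e_1$ and $e_2$ are eventually positive. Apply Wald's identity at the block stopping time $\lceil N/m\rceil$, followed by data processing for the event $\{\delta=j\}$. This gives
$$\theta\,(\mathbb E_{P^j}[N]+m)\ge(1-e_j)\log(1/e_{3-j})-\log2.$$
If (8) held, then for both $j$ we would have
$$\log(1/e_{3-j})\le\big(\theta\kappa/\mathrm{MMD}^2+o(1)\big)\log(1/e_j).$$
Since $\theta\kappa/\mathrm{MMD}^2<1$, these two inequalities contradict each other. ∎
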